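# Rangesum Histograms for Arbitrary Workloads

Claude

*Autonomous unpublished manuscript*

**Abstract**

A histogram summarizes an array of length $N$ by a function that is constant on each of a few buckets. Database systems use histograms to estimate sums over ranges. Muthukrishnan and Strauss showed how to nearly minimize the expected square error of these estimates when the two endpoints of a query are independent and identically distributed. They left open the case of an arbitrary query distribution, or *workload*.

We give an algorithm with a relative error guarantee for every workload. Let OPT be the least error of a $B$-bucket histogram whose heights are fixed-point numbers of $\mathrm{polylog}(N)$ bits. For every fixed $\gamma>0$ and every $\epsilon\in(0,1]$, we find a histogram with at most $(B/\epsilon)^{1+\gamma}$ buckets and error at most $(1+\epsilon)\mathrm{OPT}$, in expected quasi-polynomial time. Heights may be negative. We also show that, assuming the Unique Games Conjecture, it is NP-hard to come within *any* factor of OPT using $O(B)$ buckets. The algorithm rounds a Sherali–Adams relaxation. Its main step cuts the rounding problem into much smaller problems of the same kind, in a way that is compatible with all workloads.

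## 1 Introduction

Let $\mathbf A$ be a signal of length $N$, and write $\mathbf A[u,v)=\sum_{u\le i<v}\mathbf A[i]$. A *workload* is a probability distribution $p$ on the ranges $[u,v)$. The error of a histogram $\mathbf H$ is
$$\mathrm{err}(\mathbf H)=\sum_{u<v}p(u,v)\,\big(\mathbf A[u,v)-\mathbf H[u,v)\big)^2 .$$
An $(\alpha,\beta)$-approximation uses at most $\alpha B$ buckets and has at most $\beta$ times the error of the best $B$-bucket histogram.

Known algorithms with such guarantees need a structured workload. Dynamic programming handles point queries [8], including weighted ones [15]. It also handles hierarchical ranges when each height is the average of its bucket [10, 5], and there are related results for wavelet synopses [6]. For the uniform workload, Gilbert et al. [4] gave a pseudo-polynomial algorithm. Muthukrishnan and Strauss [14] then gave polynomial-time $(2,1)$- and $(1,1+\epsilon)$-approximations. Their results extend to workloads whose endpoints are independent and identically distributed, and they end by asking about arbitrary workloads.

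The question matters because observed workloads rarely have independent endpoints. A mixture of weekly and monthly totals already violates the assumption. Self-tuning histograms [1] are built for whatever queries have been logged, and the guarantees known in that setting are additive. Viswanathan et al. [22] prove an additive bound for equal-width buckets, which depends on the narrowest bucket of the optimum. Agarwal et al. [2] fit normalized query answers to additive error $\delta$ with $O(\delta^{-2})$ point masses. Such bounds say little when the optimal error is small compared with the total mass of the data. The greedy bound for general sparse regression [16] depends on a condition number, over which the workload gives no control. We know of no earlier nontrivial relative guarantee for all workloads, other than trying all $N^{O(B)}$ bucketings.

Let $\mathrm{OPT}_W$ be the least error of a $B$-bucket histogram whose heights are multiples of $2^{-W}$ in $[-2^W,2^W]$, and put $\lambda=W+\log N$. We omit from running times a factor polynomial in the input length. Our results are the following.

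1. *For every workload and every $\gamma,\epsilon\in(0,1]$, a histogram with at most $(B/\epsilon)^{1+\gamma}$ buckets and error at most $(1+\epsilon)\mathrm{OPT}_W$ can be found in expected time $\exp(\lambda^{O(1/\gamma)})$* (Corollary 3.1).

   The number of buckets is independent of $N$, the data and the workload. The time is quasi-polynomial for fixed $\gamma$ and $W=\mathrm{polylog}(N)$.

2. *More generally, for each integer $1\le j\le\log N$, the same error is achieved with $\lambda^{O(j)}B/\epsilon$ buckets in expected time $\exp(\lambda^{O(1)}(B/\epsilon)^{1/j})$* (Theorem 3.2).

3. *For any $\beta$, a $(1.01,\beta)$-approximation is NP-hard. Assuming the Unique Games Conjecture, so is an $(\alpha,\beta)$-approximation for every constant $\alpha$* (Theorem 4.1).

Thus, under the conjecture and $\mathrm P\ne\mathrm{NP}$, the constant-factor guarantees of [14] do not extend to arbitrary workloads, but a factor $B^\gamma$ in buckets suffices in quasi-polynomial time. We do not obtain a polynomial-time algorithm. Lemma 2.1 gives conditions under which $\mathrm{OPT}_W$ can be replaced by the optimum over all real heights.

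Here is an overview of the algorithm. As in [14], we approximate the prefix sums of $\mathbf A$ by a piecewise-linear array. The workload becomes an arbitrary weighted graph on the positions, and we pay for the difference between the errors at the two ends of each edge. A linear program supplies a "random" piecewise-linear array, of which only the joint distributions on a few positions exist. We want to imitate a sample from it.

Call two positions close if their random values fluctuate together. A linear piece is a short curve in this metric, so it meets few cells of a suitable cover by small cells. If one cell meets many pieces, then conditioning on its center reveals information about all of them. This cannot happen often. After a little conditioning, therefore, every cell meets only a small fraction of the pieces, and we can round each cell recursively.

Switching abruptly between the solutions on different cells would be expensive on short, heavy edges. We need cutoff functions that vary slowly and also have few linear pieces. The key observation is that the distance to a cell's center is the mean of another random piecewise-linear array on the same cell. So the same recursion also constructs the cutoffs.

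Several ingredients are borrowed. The relaxation is of Sherali–Adams type [21]. Conditioning to reduce correlation is from [3, 20], and covers by random shifts are from [12, 13]. Averaging independent copies to trade sparsity for variance is Maurey's method [19]. The gluing is in the spirit of Lipschitz extension by random partitions [11].

## 2 Preliminary Definitions

Signals and workloads are rational, and $N\ge2$. An *interval* is a set of consecutive integers. A *dyadic* interval has the form $[a2^i,(a+1)2^i)$. For a real array $f$ with domain $D\subseteq\{0,\dots,N\}$, put
$$Q(f)=\sum_{u<v,\ u,v\in D}p(u,v)\,(f(v)-f(u))^2 .$$
Then $\sqrt Q$ is a seminorm. A difference of arrays is taken on their common domain. When a pair $u,v$ is understood, we write $\partial f=f(v)-f(u)$. Let $\mathrm{pc}(f)$ be the least number of intervals that partition $D$ and on each of which $f$ is affine.

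The prefix array of $\mathbf H$ is $(\Sigma\mathbf H)(u)=\mathbf H[0,u)$. With $x=\Sigma\mathbf A$, we have $\mathrm{err}(\mathbf H)=Q(\Sigma\mathbf H-x)$. If $\mathbf H$ has $B$ buckets, then $\mathrm{pc}(\Sigma\mathbf H)\le B$. Conversely, for any array $t$ on $\{0,\dots,N\}$, the histogram $\mathbf H[i]=t(i+1)-t(i)$ has fewer than $2\,\mathrm{pc}(t)$ buckets and error $Q(t-x)$. This is the alternating histogram of [14].

Our algorithm also applies when each range comes with a logged answer and the answers are inconsistent. Take $\mathbf A$ to be an unrestricted least-squares fit to the answers. The error against the log is then $\mathrm{err}(\mathbf H)$ plus a nonnegative constant.

**Lemma 2.1.** *Every $B$-bucket histogram $\mathbf H$ with real heights in $[-2^W,2^W]$ satisfies $\sqrt{\mathrm{OPT}_W}\le\sqrt{\mathrm{err}(\mathbf H)}+N2^{-W}$.*

*Suppose also that $\mathbf A$ has integer entries in $[-2^{a},2^{a}]$ and that each point query has probability at least $2^{-a}$. Then, for some $W=O(a+\log(N/\epsilon))$, $\mathrm{OPT}_W$ is within a factor $1+\epsilon$ of the optimum over all real heights.*

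*Proof:* Rounding the heights changes each answer by at most $N2^{-W}$, which gives the first claim.

For the second, $\mathrm{OPT}_W=0$ if $\mathbf A$ is itself a $B$-bucket histogram. Otherwise every bucketing puts two different integers in one bucket, so the optimal error is at least $2^{-a-1}$. It is also at most $\mathrm{err}(0)\le N^24^a$, so the optimal heights are at most $2^a+N2^{3a/2}$ in absolute value. Now apply the first claim. ∎

Throughout, $\Lambda$ is an odd integer between $C_0\lambda^2$ and $2C_0\lambda^2$, where $C_0$ is a sufficiently large absolute constant. We write $X\lesssim Y$ if $X\le\Lambda^{c}Y$ for an absolute constant $c$.

## 3 The Algorithm

**3.1 Pseudo-arrays.** A *piece* on $D$ is an interval contained in $D$ together with an integer-valued affine function on that interval.

**Definition 1.** A *pseudo-array* $g$ of *order* $r\ge3$ on $D$ specifies, for each set $T\subseteq D$ of at most $r$ points, a finitely supported joint distribution of pieces $(X_u)_{u\in T}$. We require that:

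- the distributions agree on common points;
- $X_u$ contains $u$;
- if $X_u$ contains $v\in T$, then $X_v=X_u$.

The random variable $g(u)$ is the value of $X_u$ at $u$. The *magnitude* of $g$ is the largest possible $|g(u)|$. Its *size* is
$$b(g)=\sum_{u\in D}\Pr[u\text{ is the first point of }X_u].\qquad∎$$

For a given piece, the probability that $X_u$ equals it is the same for all its points $u$. Hence $b(g)$ is the sum of the probabilities of all pieces, and we may treat it as the expected number of pieces. It is at least 1 when $D$ is nonempty. For a fixed array $e$, the quantity $\mathbb E\,Q(g-e)$ is defined term by term from the distributions on pairs.

We use three operations.

- *Conditioning* on the value of $X_z$ gives a pseudo-array of order $r-1$. Suppose that we repeatedly choose a point $z$, draw $X_z$ from its current distribution, and condition on it. Then the probability of any event on few enough points is a martingale. So are $b(g)$ and $\mathbb E\,Q(g-e)$.

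- *Restricting* to a family of disjoint intervals intersects $X_u$ with the member of the family that contains $u$.

- *Combining* applies an integer-valued pointwise formula to $n$ independent copies of $g$. Given $u$, intersect the $n$ pieces at $u$. They determine the formula on the whole intersection. Split the intersection into as few pieces as possible, by a fixed rule, and give $u$ the piece that contains it. All points of the intersection see the same $n$ pieces, so the result is a pseudo-array. The expected number of intersections is at most $n\,b(g)$. The formula may also use the values of the copies at one fixed point, at the cost of one unit of order.

A pseudo-array of small size can be sampled outright.

**Lemma 3.1.** *Let $g$ have size $b$ and order at least $3b+4$, and let $e$ be an array. There is an array $t$ such that each $t(u)$ is a possible value of $g(u)$, $\mathrm{pc}(t)\le3b$, and $Q(t-e)\le3\,\mathbb E\,Q(g-e)$.*

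*Proof:* Repeatedly draw and condition on the piece at the first point not yet covered. Stop when $D$ is covered or after $\lfloor3b\rfloor+1$ draws. By Markov's inequality, in some outcome neither the size nor $\mathbb E\,Q(g-e)$ grows by more than a factor 3. The drawn pieces are distinct and now have probability 1, so this outcome has at most $3b$ draws. They therefore cover $D$ and define $t$. ∎

Let $q_\theta(u)$ be the least $y$ with $\Pr[g(u)\le y]\ge\theta$. The *central range* of $g$ at $u$ is the real segment $R(u)=[q_{0.1}(u),q_{0.9}(u)]$. It contains $g(u)$ with probability at least $0.8$. The next lemma *trims* a pseudo-array to its central ranges.

**Lemma 3.2.** *Given $g$ and $e$, there is a pseudo-array $\hat g$ of the same order such that $\hat g(u)\in R(u)$ always, $b(\hat g)\lesssim b(g)$, and $\mathbb E\,Q(\hat g-e)\lesssim\mathbb E\,Q(g-e)$.*

*Proof:* Among all couplings of two real random variables, the quantile coupling minimizes the expected square difference. Hence $\int_0^1Q(q_\theta-e)\,d\theta\le\mathbb E\,Q(g-e)$. So some $\theta\in[0.1,0.2]$ satisfies
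$$Q(q_\theta-e)+Q(q_{1-\theta}-e)\le10\,\mathbb E\,Q(g-e).$$
Let $\hat g(u)$ be the median of $\Lambda$ independent copies $g_i(u)$, clipped to $[q_\theta(u),q_{1-\theta}(u)]$.

Clipping is a median of three numbers. Medians commute with translation and are 1-Lipschitz in the maximum norm. So $|\partial(\hat g-e)|$ is at most the largest of $|\partial(g_i-e)|$, $|\partial(q_\theta-e)|$ and $|\partial(q_{1-\theta}-e)|$. This gives $\mathbb E\,Q(\hat g-e)\le(\Lambda+10)\,\mathbb E\,Q(g-e)$.

The median of $\Lambda$ affine functions has at most $\Lambda^2$ pieces. Each point changed by clipping adds at most two more. By Hoeffding's inequality, a point is changed with probability at most $2\exp(-0.18\Lambda)\le1/(N+1)$. Thus $b(\hat g)\le\Lambda^3b(g)+2$. ∎

**3.2 Blocks and conditioning.** Put $\eta=1/400$. For an interval $I$, let
$$y(I)=\sum_{u\in I\cap D}\Pr[u\text{ is an endpoint of }X_u].$$
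Call a dyadic interval $I\subseteq D$ *good* if it is a singleton or $y(I)\le\eta$. The *blocks* of $g$ are the maximal good intervals. They partition $D$. Write $X_I$ for the piece at the first point of $I$. If $I$ is a block, then $X_I$ contains all of $I$ with probability at least $1-\eta$, and the restriction of $g$ to $I$ has size at most $1+\eta$.

The dyadic parent $I^+$ of a block has $y(I^+)>\eta$. This follows from maximality if $I^+\subseteq D$. Otherwise $I^+$ contains a point of $D$ with a neighbor outside $D$, and such a point is always an endpoint. There are at most $\Lambda$ dyadic lengths, so
$$\sum_{I\subseteq D\text{ dyadic}}y(I^+)\le4\Lambda\,b(g).\tag{1}$$
In particular, the number of blocks is $\lesssim b(g)$.

A block $I$ is *tied* to a point $z$ if the joint distribution of $(X_I,X_z)$ is at total variation distance at least $1/400$ from the product of its marginals. By Pinsker's inequality, their mutual information is then at least $c_0=1/80000$.

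**Lemma 3.3.** *Let $d$ be a positive integer. Let $g$ have size $b$, magnitude at most $2^\Lambda$, and order at least $d\Lambda^3+3$. We can condition on at most $d\Lambda^3$ points so that the size and $\mathbb E\,Q(g-e)$ grow by at most a factor 4, and, in the resulting pseudo-array, every point is tied to at most $b/d$ blocks.*

*Proof:* While some point $z$ is tied to more than $b/d$ of the current blocks, draw $X_z$ and condition on it. Stop in any case after $d\Lambda^3$ steps. Let $\tau$ be the number of steps. The blocks change from step to step, so we account for each dyadic interval separately.

Fix a dyadic $I\subseteq D$. The quantity $y(I^+)$ is a nonnegative martingale, and it exceeds $\eta$ whenever $I$ is a block. By the maximal inequality, $I$ is ever a block with probability at most $y(I^+)/\eta$, where $y$ has its initial value.

A piece is determined by its two endpoints and its values there, so the entropy of $X_I$ is always at most $4\Lambda$. A step at $z$ lowers this entropy, in expectation, by the current mutual information of $X_I$ and $X_z$. Sum these decreases from the first time that $I$ is a block. It follows that the expected number of steps at which $I$ is a block tied to the chosen point is at most $(4\Lambda/c_0)\,y(I^+)/\eta$.

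Summing over $I$ and using (1),
$$\frac bd\,\mathbb E\,\tau\le\frac{16\Lambda^2b}{c_0\eta}.$$
So $\mathbb E\,\tau\le d\Lambda^3/4$, and the step limit is reached with probability at most $1/4$. The size and $\mathbb E\,Q(g-e)$ each grow by more than a factor 4 with probability at most $1/4$. Some outcome avoids all three events. ∎

**3.3 A cover by small cells.** In this subsection and the next, $g$ is the pseudo-array produced by Lemma 3.3, and $b$ is the size before conditioning. Let $w=g-g'$, where $g'$ is an independent copy of $g$. Let $h(u)$ be the length of $R(u)$. It is an integer between $0$ and $2^{\Lambda+1}$.

Fix a *scale* $\sigma\in\{1,2,4,\dots,2^{\Lambda+1}\}$. The *centers* at this scale are the points $z$ with $\sigma\le h(z)<2\sigma$. Let $F(u)$ be $w(u)$ clipped to $[-\sigma,\sigma]$, and put
$$\delta(u,v)=\mathbb E\,|F(u)-F(v)|,\qquad\omega=\frac{\sigma}{400\Lambda}.$$
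Since the order is at least 3, $\delta$ satisfies the triangle inequality. A point is a center at no more than one scale. In any statement about a center, $\sigma,F,\delta$ and $\omega$ refer to its scale.

**Lemma 3.4.** *If $z$ is a center and a block $I$ contains a point $u$ with $\delta(u,z)\le\sigma/200$, then $I$ is tied to $z$.*

*Proof:* With probability at least $2/100$, one of $g(z),g'(z)$ is at most $q_{0.1}(z)$ and the other is at least $q_{0.9}(z)$. So $\mathbb E\,|F(z)|\ge\sigma/50$.

Let $\bar F$ equal $F(u)$ if both $X_I$ and $X'_I$ contain $u$, and $0$ otherwise. It is a function of $(X_I,X'_I)$. Its mean is zero, because exchanging the copies changes its sign. Moreover,
$$\mathbb E\,|\bar F-F(z)|\le\delta(u,z)+2\eta\sigma\le\sigma/100.$$
If $(X_I,X'_I)$ were independent of $(X_z,X'_z)$, Jensen's inequality would make this expectation at least $\mathbb E\,|F(z)|\ge\sigma/50$. The integrand lies in $[0,2\sigma]$. So the true and independent distributions are at distance at least $1/200$ for two copies, and hence at least $1/400$ for one. ∎

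Give each center $z$ an independent random integer $G_z\ge0$ with $\Pr[G_z\ge i]=2^{-i}$. Define
$$s_z(u)=\omega G_z-\delta(u,z),\qquad S(u)=\max\big(0,\ \max_z s_z(u)\big),$$
where $z$ ranges over the centers of the given scale. The *cell* $D_z$ is the union of all blocks that contain a point $u$ with $s_z(u)\ge S(u)-7\omega$. Empty cells are discarded.

**Lemma 3.5.** *The integers $G_z$ can be chosen so that each cell has at most $b/d$ blocks, and each block lies in $O(\Lambda^3)$ cells, over all scales together.*

*Proof:* Fix a scale. We claim that the following both hold with probability at least $1/2$:

(i) every $G_z$ is at most $\Lambda$;

(ii) for every $u$, at most $\Lambda$ centers have $s_z(u)\ge S(u)-9\omega$.

For (ii), fix $u$ and assume that there are more than $\Lambda$ centers. Sort them by decreasing $s_z(u)$, breaking ties by index. Condition on the set $Z$ of the first $\Lambda$ centers and on all $G_z$ with $z\notin Z$. Let $s$ be the largest $s_z(u)$ outside $Z$. The conditioning says exactly that each $G_z$ with $z\in Z$ is at least some integer threshold, at which $s_z(u)\ge s$. By memorylessness, each exceeds its threshold by at least 10 with probability $2^{-10}$, independently. If one does, then $S(u)\ge s+10\omega$, and (ii) holds at $u$.

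The total failure probability is therefore at most $(N+1)\big(2^{-\Lambda}+(1-2^{-10})^\Lambda\big)\le1/2$. We resample until (i) and (ii) hold.

If $s_z(u)\ge S(u)-7\omega$, then $\delta(u,z)\le(\Lambda+7)\omega\le\sigma/200$. By Lemma 3.4, every block of $D_z$ is tied to $z$. So there are at most $b/d$ of them.

Now fix a block $I$. The expected number of pieces of $w$ that meet $I$ is at most $1+2\eta$. On each piece $F$ is monotone, and between pieces it jumps by at most $2\sigma$. Hence
$$\sum_{u,u+1\in I}\delta(u,u+1)\le4\sigma(1+2\eta)\le5\sigma.$$
We can thus mark at most $5\sigma/\omega+1=O(\Lambda)$ points of $I$ so that every point of $I$ is within distance $\omega$ of a marked one. The function $s_z-S$ is 2-Lipschitz for $\delta$. So if $I\subseteq D_z$, then $s_z\ge S-9\omega$ at some marked point. By (ii), this holds for $O(\Lambda^2)$ centers. There are $\Lambda+2$ scales. ∎

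**3.4 Gluing.** The *regions* are the cells together with the individual blocks. We treat them as an indexed family, so two regions may be equal as sets. By Lemma 3.5, each point lies in $\lesssim1$ regions. If $m_C$ is the number of blocks in region $C$, then
$$\sum_Cm_C\lesssim b.\tag{2}$$

**Lemma 3.6.** *Suppose that we are given an array $t_C$ on each region $C$, with $t_C(u)\in R(u)$. Suppose that we are also given an array $\tilde\delta_z$ on each cell $D_z$, with $|\tilde\delta_z(u)-\delta(u,z)|\le\omega$. Then we can construct an array $t$ on $D$ with $t(u)\in R(u)$ and*
$$\mathrm{pc}(t)\lesssim b+\sum_C\mathrm{pc}(t_C)+\sum_z\mathrm{pc}(\tilde\delta_z),$$
$$Q(t-e)\lesssim\mathbb E\,Q(g-e)+\sum_CQ(t_C-e)+\sum_zQ(\tilde\delta_z).$$

*Proof:* We first build cutoffs. Put $\tilde s_z=\omega G_z-\tilde\delta_z$ on $D_z$. At each scale, let $\tilde S(u)$ be the maximum of $0$ and the values $\tilde s_z(u)$ over the cells of that scale that contain $u$. A center attaining $S(u)$ has $u$ in its cell, so $|\tilde S-S|\le\omega$. Define
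$$\psi_z=\max\big(0,\ \tilde s_z-\tilde S+3\omega\big)\text{ on }D_z,\qquad\psi_z=0\text{ elsewhere}.$$
Then $0\le\psi_z\le3\omega$. We need two further properties.

(a) If $u$ is a center, then $\psi_z(u)\ge\omega$ for some $z$ of the same scale. Indeed $s_u(u)\ge0$, so some center $z$ attains $S(u)$, and this $z$ has $\tilde s_z(u)\ge\tilde S(u)-2\omega$.

(b) If $\psi_z(u)>0$ and $\delta(u,v)\le\omega$, then $v\in D_z$. Indeed $s_z(u)\ge S(u)-5\omega$, and so $s_z(v)\ge S(v)-7\omega$.

For a region $C$, put $\psi_C=\psi_z$ if $C$ is the cell of $z$, and $\psi_C=0$ if $C$ is an individual block. Let $M=1600\Lambda$, and define
$$P(u)=\max_{C\ni u}M\psi_C(u),\qquad t(u)=\max_{C\ni u}\big(t_C(u)+M\psi_C(u)\big)-P(u).$$
The value $t(u)$ lies between the least and the greatest $t_C(u)$, so it lies in $R(u)$. Since $M\omega=4\sigma$, property (a) gives $P(u)\ge2h(u)$. This is also true when $h(u)=0$.

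Say that $C$ *leads* at $u$ if it attains either of the two maxima above. The values $t_C(u)$ differ by at most $h(u)$, so a leading region satisfies
$$M\psi_C(u)\ge P(u)-h(u)\ge P(u)/2.\tag{3}$$

*Pieces.* Cut each block at all piece boundaries of the arrays $t_C$ and $\tilde\delta_z$ defined on it. The total number of parts is at most the number of blocks plus $\sum\mathrm{pc}(t_C)+\sum\mathrm{pc}(\tilde\delta_z)$. On each part, $t$ is obtained from $\lesssim1$ affine functions by a bounded number of rounds of linear combinations and maxima. A linear combination or maximum of $n$ functions with at most $m$ pieces each has at most $n^2m$ pieces. So $t$ has $\lesssim1$ pieces on each part.

*Error.* Fix a pair $u,v$, and put
$$V=\big(\mathbb E\,|\partial(g-e)|^2\big)^{1/2},\qquad\Gamma=\max_{z:\,u,v\in D_z}|\partial\tilde\delta_z|,\qquad\Psi=\max_z|\partial\psi_z|.$$
Empty maxima are zero. At every scale, $\delta(u,v)\le\mathbb E\,|\partial w|\le2V$. We claim that
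$$\Psi\le2\Gamma+6V.\tag{4}$$
At a scale with $\delta(u,v)>\omega$, we have $|\partial\psi_z|\le3\omega\le6V$. At any other scale, (b) shows that a cell whose cutoff is positive at $u$ or $v$ contains both points. This includes any cell attaining $\tilde S(u)$ or $\tilde S(v)$. So $|\partial\tilde S|\le\Gamma$ and $|\partial\psi_z|\le2\Gamma$, which proves (4).

There are now two cases. First suppose that every region leading at $u$ or at $v$ contains both points. Then both maxima may be taken over the regions that contain both points. This gives
$$|\partial(t-e)|\le\max_{C\ni u,v}|\partial(t_C-e)|+2M\Psi.$$

Otherwise, by symmetry, some $C$ leads at $u$ and misses $v$. Then $\psi_C(v)=0$, and (3) gives $P(u)\le2M\Psi$. Also $P(v)\le P(u)+M\Psi$. Hence $h(u)+h(v)\le3M\Psi$. With probability at least $0.6$, both $g(u)\in R(u)$ and $g(v)\in R(v)$. By Markov's inequality, some such outcome has $|\partial(g-e)|\le2V$. Comparing $t$ with that outcome,
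$$|\partial(t-e)|\le h(u)+h(v)+2V\le3M\Psi+2V.$$

In both cases, (4) yields
$$|\partial(t-e)|^2\lesssim V^2+\sum_{C\ni u,v}|\partial(t_C-e)|^2+\sum_{z:\,u,v\in D_z}|\partial\tilde\delta_z|^2.$$
Multiply by $p(u,v)$ and sum over all pairs. ∎

**3.5 The recursion.** Both kinds of input to Lemma 3.6 come from smaller rounding problems. Put $k=(1600\Lambda)^2$.

**Theorem 3.1.** *There are absolute integer constants $c_1,c_2$ with the following property. Let $\rho\ge2$ and $j\ge0$ be integers, and put $d=\rho\Lambda^{c_1}$ and $K_j=\Lambda^{c_2(j+1)}$. Let $g$ have size $b\le\rho^j$, magnitude at most $2^\Lambda/(4k)^j$, and order at least $2(j+1)d\Lambda^3$. Then, for every array $e$, there is an array $t$ with*
$$\mathrm{pc}(t)\le K_j\,b,\qquad Q(t-e)\le K_j\,\mathbb E\,Q(g-e),$$
*such that each $t(u)$ lies between the least and greatest possible values of $g(u)$.*

*Proof:* We use induction on $j$. If $b\le d$, which includes the case $j=0$, apply Lemma 3.1. Otherwise replace $g$ by the pseudo-array of Lemma 3.3, and form the cells of Lemma 3.5. Since $b>d$, every region has $m_C\le b/d$. We create two kinds of subproblem.

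For each region $C$, restrict $g$ to the blocks of $C$ and trim it with respect to $e$, using Lemma 3.2. The result has size $\lesssim m_C$ and takes its values in the ranges $R(u)$.

For each cell $D_z$, take $k$ independent copies $F_i$ of $F$ and form
$$\chi_z(u)=\sum_{i=1}^k|F_i(u)-F_i(z)|.$$
This combines $2k$ copies of $g$. The expected number of intersections that meet a given block is at most $1+2k\eta$. On an intersection, each summand changes slope at most three times. So $\chi_z$, restricted to the blocks of $D_z$, has size $\lesssim m_{D_z}$. Trim this restriction with respect to the zero array.

The variable $\chi_z(u)/k$ has mean $\delta(u,z)$ and standard deviation at most $\sigma/\sqrt k=\omega/4$. By Chebyshev's inequality, its central range lies within $\omega$ of $\delta(u,z)$. Also $|\partial\chi_z|\le\sum_i|\partial w_i|$, where $w_i$ is the copy of $w$ underlying $F_i$. So, for every pair,
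$$\mathbb E\,|\partial\chi_z|^2\le4k^2\,\mathbb E\,|\partial(g-e)|^2.\tag{5}$$

Choose $c_1$ so that every subproblem on a region $C$ has size at most $\Lambda^{c_1}m_C$. This is at most $b/\rho\le\rho^{j-1}$. The order has dropped by at most $d\Lambda^3+1$. The magnitude has grown by at most a factor $4k$, since $\chi_z\le2k\sigma$ and $\sigma\le h(z)$. So the induction hypothesis applies to every subproblem.

Let $t_C$ be the result for the first kind, with respect to $e$. Let $k\tilde\delta_z$ be the result for the second kind, with respect to zero. By the last assertion of the theorem, these arrays meet the hypotheses of Lemma 3.6. By (2),
$$\sum_C\mathrm{pc}(t_C)+\sum_z\mathrm{pc}(\tilde\delta_z)\lesssim K_{j-1}\,b.$$
Each pair of points lies in $\lesssim1$ regions. So Lemma 3.2 and (5) give
$$\sum_CQ(t_C-e)+\sum_zQ(\tilde\delta_z)\lesssim K_{j-1}\,\mathbb E\,Q(g-e).$$
Lemma 3.6 now gives $t$. Including the factor 4 from conditioning, both bounds lose only a fixed power of $\Lambda$ over $K_{j-1}$, and this determines $c_2$. Finally, $t(u)\in R(u)$, and conditioning creates no new possible values. ∎

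It remains to remove the factor $K_j$ from the error. We do this by reducing the variance before rounding.

**Theorem 3.2.** *There is a Las Vegas algorithm that takes a signal, any workload, $B$, $W$, $\epsilon\in(0,1]$ and an integer $1\le j\le\log N$, and returns a histogram with at most $\lambda^{O(j)}B/\epsilon$ buckets and error at most $(1+\epsilon)\mathrm{OPT}_W$. Its expected time is $\exp(\lambda^{O(1)}(B/\epsilon)^{1/j})$ times a polynomial in the input length.*

*Proof:* Scale all values by $2^W$. The prefix array of a histogram attaining $\mathrm{OPT}_W$ is then integer-valued, has at most $B$ pieces, and has magnitude at most $N4^W$.

Let $m=\lceil K_j/\epsilon\rceil$. If $mB\ge N$, return $\mathbf A$. Otherwise put $\rho=\lceil(mB)^{1/j}\rceil$ and $r=2(j+1)d\Lambda^3$, with $d$ as in Theorem 3.1. Then $r\le\lambda^{O(1)}(B/\epsilon)^{1/j}$.

Minimize $\mathbb E\,Q(g-x)$ over pseudo-arrays on $\{0,\dots,N\}$ of order $r$, size at most $B$, and magnitude at most $N4^W$. This is a linear program in the probabilities, and its value is at most $\mathrm{OPT}_W$. For an optimal $g$, put $\mu=\mathbb E\,g$ and $\nu=\mathbb E\,Q(g-\mu)$. Then
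$$Q(\mu-x)+\nu=\mathbb E\,Q(g-x)\le\mathrm{OPT}_W.$$

Let $\bar g$ be the sum of $m$ independent copies of $g$. Its size is at most $mB\le\rho^j$, and $\mathbb E\,Q(\bar g-m\mu)=m\nu$. Its magnitude is at most $N^24^W$, which is at most $2^\Lambda/(4k)^j$ by the choice of $\Lambda$. Apply Theorem 3.1 to $\bar g$ with $e=m\mu$, and divide the result by $m$. We obtain $t$ with $\mathrm{pc}(t)\le K_jmB$ and $Q(t-\mu)\le K_j\nu/m\le\epsilon\nu$. By the Cauchy–Schwarz inequality,
$$Q(t-x)\le\big(\sqrt{Q(\mu-x)}+\sqrt{\epsilon\nu}\big)^2\le(1+\epsilon)\big(Q(\mu-x)+\nu\big)\le(1+\epsilon)\mathrm{OPT}_W.$$
Return the differences of $t$, undoing the scaling.

For the running time, store each pseudo-array as a table with $2^{O(r\Lambda)}$ entries. The linear program has size of the same form, and $\bar g$ is built one copy at a time. Every other combination uses $\Lambda^{O(1)}$ copies and is computed by enumeration. The outcomes in Lemmas 3.1 and 3.3 are found by exhaustive search. So is $\theta$ in Lemma 3.2, since quantiles are step functions of $\theta$. Each recursive call thus takes $\exp(r\Lambda^{O(1)})$ arithmetic operations, and there are $N^{O(j)}$ calls.

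The bit length of a common denominator of the probabilities grows by a factor $m$ in forming $\bar g$, and by a factor $\Lambda^{O(1)}$ per level. Randomness is used only in Lemma 3.5, where success can be checked. ∎

**Corollary 3.1.** *For every workload and all $\gamma,\epsilon\in(0,1]$, a histogram with at most $(B/\epsilon)^{1+\gamma}$ buckets and error at most $(1+\epsilon)\mathrm{OPT}_W$ can be found in expected time $\exp(\lambda^{O(1/\gamma)})$ times a polynomial in the input length.*

*Proof:* Put $n=B/\epsilon$. If $n\ge N$, return $\mathbf A$. Write the bucket bound of Theorem 3.2 as $\Lambda^{cj}n$, and take $j=\lfloor\gamma\log n/(c\log\Lambda)\rfloor$. If $j\ge1$, then $\Lambda^{cj}\le n^\gamma$ and $n^{1/j}\le\Lambda^{2c/\gamma}$, as required. If $j=0$, then $B<\Lambda^{c/\gamma}$. In that case, solve a least-squares problem for each of the at most $N^B$ bucketings. ∎

## 4 Hardness

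We now show that extra buckets are needed, even when the optimal error is zero. A *difference system* is a list of equations $y_a-y_{a'}=c$ with integer right-hand sides. Taking floors preserves every satisfied equation, so real and integer assignments are equally good. Translating the components of the graph of satisfied equations shows that some optimal assignment is bounded by the number of variables times the largest $|c|$.

**Lemma 4.1.** *From a difference system with $n$ equations, one can construct in polynomial time a signal of length $4n+1$ and a workload with the following property. The histograms of error zero correspond to the assignments, and an assignment violating $U$ equations corresponds to a histogram with exactly $4U+1$ maximal constant runs.*

*Proof:* We may assume that the graph of equations is connected. Otherwise, identify one variable from each component; since components can be translated, nothing is lost.

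Double every edge and take an Euler tour $a_0,\dots,a_{2n}$. Write the equation at step $i$ as $y_{a_i}-y_{a_{i-1}}=c_i$. Put $\mathbf A[2i]=0$ and $\mathbf A[2i-1]=c_i$. Give the prefix positions $2i$ and $2i+1$ the color $a_i$. The workload is uniform on the ranges whose endpoints have the same color.

A histogram $\mathbf H$ has error zero exactly when $\Sigma(\mathbf A-\mathbf H)$ is constant on each color. Equivalently, for some assignment $y$,
$$\mathbf H[2i]=0,\qquad\mathbf H[2i-1]=c_i-(y_{a_i}-y_{a_{i-1}}).$$
Each violated equation gives two isolated nonzero entries, and each such entry adds two runs. ∎

We use two known results. Håstad [7] showed that Max-Cut is NP-hard to approximate within any constant factor above $16/17$. O'Donnell, Wu and Zhou [17] proved the following from the Unique Games Conjecture [9]. For every $\xi>0$, given a difference system with right-hand sides bounded in terms of $\xi$, it is NP-hard to distinguish whether some assignment satisfies a $1-\xi$ fraction of the equations or none satisfies a $\xi$ fraction. (Weights can be replaced by repeated equations.) A proof of the conjecture has been announced [18]; we keep it as a stated assumption.

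**Theorem 4.1.** *For arbitrary workloads and any finite $\beta$, which may depend on the input, computing a $(1.01,\beta)$-approximation is NP-hard. Assuming the Unique Games Conjecture, the same holds for an $(\alpha,\beta)$-approximation, for every constant $\alpha$. Both statements hold whether the optimum is taken over real heights or is $\mathrm{OPT}_W$ with $W=O(\log N)$.*

*Proof:* Take a difference system with bounded right-hand sides, and let $U^*$ be the least number of violated equations. Apply Lemma 4.1 and run the approximation for every $B\le N$. For $B=4U^*+1$, the optimal error is zero, and it is attained with integer heights of $O(\log N)$ bits. So the output has error zero, and it yields an assignment that violates at most $\alpha U^*+\alpha$ equations. Taking $\xi$ small in [17] gives the second claim.

For the first, take a graph with $m$ edges and maximum cut $\kappa\ge m/2$. For each edge $aa'$, write the two equations $y_a-y_{a'}=1$ and $y_a-y_{a'}=-1$. A cut gives a 0–1 assignment that satisfies one equation per cut edge. Conversely, the parity of an integer assignment cuts every edge that has a satisfied equation. So $U^*=2m-\kappa\le3\kappa$, and we find a cut of size at least $(1-3(\alpha-1))\kappa-\alpha$. For $\alpha=1.01$, the factor is $0.97>16/17$. ∎

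The reduction takes polynomial time. So a quasi-polynomial algorithm for either problem would, under the same assumptions, give one for all of NP.

## 5 Conclusions

For every workload, $(B/\epsilon)^{1+\gamma}$ buckets suffice to come within $1+\epsilon$ of the best $B$-bucket histogram with heights of $\mathrm{polylog}(N)$ bits, in quasi-polynomial time. Under the Unique Games Conjecture, no constant factor in buckets suffices unless NP has algorithms that are equally fast.

The obstacle identified in [14] is that distant parts of the signal interact. Our decomposition deals with this by grouping positions according to how they fluctuate in the relaxation. The cells and the gluing formula do not use the workload, and the gluing estimate holds pair by pair. This is why no assumption on the workload is needed.

Three questions remain. The first is whether $B^{1+\gamma}$ buckets can be achieved in polynomial time; our method needs a relaxation of polylogarithmic order for Lemma 3.3. The second is whether $B\,\mathrm{polylog}(N)$ buckets can be achieved in quasi-polynomial time. The third is whether the dependence on the precision $W$ can be removed for all workloads.
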